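# Locally Closed Separators in Discrete Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondin and Esparza have shown that unreachability in continuous Petri nets is witnessed by *locally closed* separators. These are invariants in disjunctive normal form where every transition maps each clause into a single clause, and each inequality of the latter follows from a single inequality of the former. For ordinary, discrete nets, Leroux's theorem provides Presburger separators, but no such structure.

We show that local closure is complete for discrete Petri nets too, provided that each clause also fixes the residue of the marking modulo some number, and that the local checks may use this residue. We prove that: (a) every forward invariant Presburger formula is equivalent to a locally closed formula, computable in elementary time; (b) unreachability between Presburger sets of markings is witnessed by a locally closed separator of at most Ackermannian size; (c) local closure can be checked in NC.

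As a consequence, Petri net reachability is decided by a counterexample-guided refinement loop whose interpolants consist of one residue and one linear inequality.

## 1. Introduction

Many verification questions on concurrent systems amount to showing that a marking $x_{\rm src}$ of a Petri net cannot reach a marking $x_{\rm tgt}$. Leroux proved that this can always be done with a *separator*: a Presburger formula that holds at $x_{\rm src}$, is preserved by the transitions, and fails at $x_{\rm tgt}$ [Ler10]. His theorem does not say why the formula is preserved, and the resulting algorithm finds it by enumerating all formulas.

Blondin and Esparza obtained a much more informative answer for the continuous relaxation of Petri nets [BE24]. There, separators can be chosen *locally closed*, so that invariance is verified one transition and one pair of inequalities at a time. They point out that separators are closely related to interpolants, and ask whether they can support counterexample-guided abstraction refinement (CEGAR) for continuous nets. Their certificates, however, exist only when the target is already unreachable in the relaxation.

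In this paper, we remove the relaxation. Suppose that one sequence of transitions does not lead from $x_{\rm src}$ to $x_{\rm tgt}$. This is easy to prove with one inequality per position, by following an offending place. The constants of such a proof grow with the sequence. We show that, if *all* sequences fail, then one finite set of inequalities and one modulus refute all of them, still with one inequality per position. Moreover, the coefficients of the inequality only increase along each refutation. Thus, unreachability is always explained by a finite automaton whose states consist of a residue and a half-space. Determinizing it yields a locally closed separator.

We prove two quantitative versions of this statement. The first is a normal form: *every* Presburger invariant of a Petri net has an equivalent locally closed formula, and the translation is elementary, although reachability is Ackermann-complete [LS19, CO21, Ler21]. The second assumes no invariant, and bounds the size of a locally closed separator by an Ackermannian function. By the lower bounds just cited, no primitive recursive bound is possible. Both versions apply to Presburger sets of sources and targets, in the given net. Neither proof assumes Leroux's theorem or the decidability of reachability.

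It follows that trace abstraction refinement [HHP09], with residues and single inequalities as its only predicates, is a decision procedure for Petri net reachability when small interpolants are preferred. Such a preference is a known way to make refinement converge whenever the predicate language contains a proof [JM06]. Our contribution is that this very restricted language always contains one.

The closest earlier work concerns regular separability. Czerwiński and Zetzsche classified the regular languages that avoid the runs of several relaxations of vector addition systems, using congruences and bounded drift in a fixed direction, among other conditions [CZ20]. They noted that a classification for the general model would give a new certificate-based algorithm for reachability. Keskin and Meyer proved regular separability decidable for the general model [KM24]. Their separators combine separators for integer-valued systems with modular checks, and the insight that intermediate markings need only be known modulo a large number is theirs. We use it in a dual form. To our knowledge, neither the completeness of single inequalities nor the elementary normal form was known. Other work synthesizes one inductive half-space [CF21], which need not exist, or constructs semilinear invariants in a forward-only manner [BLS26].

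Our main technical step adapts the decomposition of Mayr, Kosaraju and Lambert [May81, Kos82, Lam92], with the dimension-based analysis of Leroux and Schmitz [LS19]. We apply it to a single *approximate* run. When an invariant is available, the pieces of this run can be treated independently, and this is the source of the elementary bound.

Section 2 defines local closure for discrete nets. Section 3 introduces approximate runs, and Section 4 uses them to characterize unreachability. Sections 5 and 6 construct and check separators. Section 7 presents the refinement algorithm.

## 2. Preliminaries

**Numbers, vectors and words.** Vectors are compared componentwise, $\|\cdot\|$ is the maximum norm, and $e_p$ is a unit vector. An *affine function* is a map $f(x)=ax+b$ with integer *slope* $a$ and integer *constant* $b$. A *factor* of a word is a contiguous, possibly empty, subword. Let $F_0(n)=n+1$ and $F_{i+1}(n)=F_i^{n+1}(n)$, where the exponent denotes iteration. The function $F_3$ eventually dominates every elementary function, and $n\mapsto F_n(n)$ is Ackermannian.

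**Petri nets.** A Petri net $\mathcal N$ has finite sets $P$ of places and $T$ of transitions, and vectors $\Delta_t^-,\Delta_t^+\in\mathbb N^P$ for each $t\in T$. Throughout, $d=|P|\ge1$, and $W\ge1$ bounds all entries of these vectors. Let $\Delta_t=\Delta_t^+-\Delta_t^-$, and extend this additively to $\Delta_u$ for $u\in T^*$.

A *marking* is a vector of $\mathbb N^P$. A word $u$ is *firable on place $p$ from $x$* if $x(p)+\Delta_v(p)\ge\Delta_t^-(p)$ for every prefix $vt$ of $u$. We write $x\xrightarrow{u}x'$ if $u$ is firable on all places and $x'=x+\Delta_u$. For sets of markings, $A\to^*B$ means that $x\xrightarrow{u}x'$ for some $x\in A$, $x'\in B$ and $u\in T^*$. The *transpose* $\mathcal N^{\mathsf T}$ exchanges $\Delta^-$ and $\Delta^+$.

**Presburger sets.** A *cell* is the set of solutions in $\mathbb N^n$ of a finite conjunction of inequalities $ax\ge b$ and congruences $x(i)\equiv r\pmod\nu$. It has *height at most $s$* if all $\|a\|$, $|b|$ and $\nu$ are at most $s$. A set has height at most $s$ if it is a finite union of such cells. By quantifier elimination, the set defined by a Presburger formula, and its complement, can be written as unions of cells in elementary time [Opp78].

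**Farkas' lemma with bounds.** We need the following standard facts (see [Sch86] and the appendix).

**Lemma 2.1.** *Let $Q$ be an integer matrix with $n\ge1$ columns and entries of absolute value at most $h\ge1$. Let $b$ be an integer vector and $D\ge(nh)^n$ an integer.*

1. *If $Qz\ge b$ has a rational solution, then it has a solution $z$ such that $\delta z$ is integral for some $\delta\in[1..D]$. If $\|b\|\le h$, we can also ensure $\|\delta z\|\le D$.*
2. *Otherwise, $yQ=0$ and $yb>0$ for some vector $y$ of naturals whose entries sum to at most $(n+1)D$.*
3. *Let $V$ be the row space of $Q$. Then $V^\perp$ is spanned by integer vectors of norm at most $D$, and every vector of $V\cap D!\,\mathbb Z^n$ is an integer combination of rows of $Q$.*

### 2.1. Separators and local closure

A set of markings is *forward invariant* if it is closed under firing transitions. A *separator* for $(A,B)$ is a formula whose set of solutions is forward invariant, contains $A$ and is disjoint from $B$.

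Fix a modulus $\mu\ge1$. For affine functions $f,g$, a transition $t$ and $r\in\mathbb Z^P$, we write $f\leadsto_t^r g$ if
$$x\equiv r\pmod\mu\ \text{ and }\ x\xrightarrow{t}x'\quad\text{imply}\quad f(x)\le g(x').$$
For a finite set $S$ of affine functions, the *clause* $(r,S)$ is the formula
$$x\equiv r\pmod\mu\ \wedge\ \bigwedge_{f\in S}f(x)\ge0 .$$

**Definition 2.2.** A finite disjunction of clauses with a common modulus is *locally closed* if, for each of its clauses $(r,S)$ and each $t\in T$, it has a clause $(r',S')$ such that:

- $r'\equiv r+\Delta_t\pmod\mu$, and
- for every $g\in S'$ there is $f\in S$ with $f\leadsto_t^rg$.

Compared with [BE24], inequalities may have constants, and the local checks may use the residue of the clause. Congruences cannot be avoided altogether, as a target may be unreachable for parity reasons. In another respect our definition is stricter: it asks for $f(x)\le g(x')$, and not merely that $f(x)\ge0$ imply $g(x')\ge0$.

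**Proposition 2.3.** *Locally closed formulas are forward invariant.*

*Proof.* Let $x$ satisfy $(r,S)$ and let $x\xrightarrow{t}x'$. Take $(r',S')$ as in the definition. Then $x'\equiv r'$, and each $g\in S'$ satisfies $g(x')\ge f(x)\ge0$ for some $f\in S$. ∎

**Example 2.4.** Consider the net with places $p,q,c_1,c_2$ and these transitions, in multiset notation:
$$\begin{array}{lll}
t_1\colon c_1\to c_1+2p+2q,\quad & t_2\colon c_1+2p+2q\to c_1,\quad & t_3\colon c_1\to c_1+q,\\
t_4\colon c_1\to c_2, & t_5\colon c_2\to c_2+p, & t_6\colon c_2+p\to c_2.
\end{array}$$
Let $x_{\rm src}=c_1+p+q$ and $x_{\rm tgt}=c_2$. The target is continuously reachable by $\frac12t_2\,t_4$, and the word $t_3t_2t_4t_5$ solves the marking equation over $\mathbb N$.

Take $\mu=2$ and identify places with variables. We use $S_1=\{q-p,\ 1-c_1,\ -c_2\}$ with every residue where $p$ is odd. We use $S_2=\{q-1,\ -c_1\}$ and $S_3=\{-1\}$ with every residue.

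Transitions $t_1,t_2,t_3$ preserve $S_1$, and $t_5,t_6$ preserve $S_2$. Transition $t_4$ leads from $S_1$ to $S_2$: we have $1-c_1\leadsto -c_1$, and $q-p\leadsto q-1$ because an odd natural is at least $1$. All remaining cases lead to $S_3$. So these clauses form a locally closed separator.

## 3. Approximate runs

A *derivation* along $u=t_1\cdots t_n$, from $r$ and modulo $\mu$, is a sequence $f=(f_0,\dots,f_n)$ of affine functions such that
$$f_{i-1}\leadsto_{t_i}^{r_{i-1}}f_i\quad\text{for all } i\in[1..n],\qquad\text{where } r_i=r+\Delta_{t_1\cdots t_i}.$$
We write $f_{\rm in}=f_0$ and $f_{\rm out}=f_n$. A derivation resembles an exclusion function of [BE24] that may change over time.

Derivations with the same $u$, $r$ and $\mu$ can be added. A derivation can be *shifted* by adding one integer to all its functions. It remains a derivation modulo every multiple of $\mu$.

**Definition 3.1.** Let $k\ge1$. A *$k$-derivation* is a derivation modulo $k!$ whose slopes have norm at most $k$ and whose constants have absolute value at most $k\cdot k!$. For markings $x,x'$, we write $x\overset{u}{\Rightarrow}_kx'$ if

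- $x'\equiv x+\Delta_u\pmod{k!}$, and
- $f_{\rm in}(x)\le f_{\rm out}(x')$ for every $k$-derivation $f$ along $u$ from $x$.

We call this an *approximate run of level $k$*, and write $x\Rightarrow_kx'$ if it holds for some $u$.

Every firing sequence is an approximate run of every level. An approximate run of level $k$ is also one of every smaller level. Along the empty word, it forces $x=x'$. Finally, $x\overset{u}{\Rightarrow}_kx'$ holds in $\mathcal N$ iff the reverse of $u$ is an approximate run of level $k$ from $x'$ to $x$ in $\mathcal N^{\mathsf T}$. To see this, replace $(f_0,\dots,f_n)$ by $(-f_n,\dots,-f_0)$.

Approximate runs are accurate on quantities that vary little.

**Lemma 3.2.** *Let $x\overset{u}{\Rightarrow}_kx'$ with $k\ge2W$.*

1. *Let $a\in\mathbb Z^P$ with $\|a\|\le k$, and let $\beta\in[0..k]$. If $a\Delta_v\ge-\beta$ for every factor $v$ of $u$, then $a(x'-x)\ge\min(a\Delta_u,\,k-\beta)$.*
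2. *Let $v$ be a prefix of $u$. If $|\Delta_{v'}(p)|\le k$ for every proper prefix $v'$ of $v$, then $v$ is firable on $p$ from $x$.*
3. *If $k\ge2W|u|$, then $x\xrightarrow{u}x'$.*

*Proof.* Let $u=t_1\cdots t_n$.

(1) Let $b_0=0$ and $b_i=\min(b_{i-1}+a\Delta_{t_i},\,k)$. Each $b_i$ equals either $a\Delta_{t_1\cdots t_i}$ or $k+a\Delta_v$ for some factor $v$. Hence $|b_i|\le k$ and $b_n\ge\min(a\Delta_u,k-\beta)$. The functions $f_i(y)=ay-b_i$ form a $k$-derivation, so $ax\le ax'-b_n$.

(2) Let $v't$ be a prefix of $v$. For $i\le|v'|$, let $f_i(y)=\Delta_{t_1\cdots t_i}(p)-y(p)$. For $i>|v'|$, let $f_i$ be the constant $\Delta_{v'}(p)-\Delta_t^-(p)$. This is a derivation with constants bounded by $2k\le k\cdot k!$. It yields $-x(p)\le\Delta_{v'}(p)-\Delta_t^-(p)$.

(3) For every place $p$, apply (2), and apply (1) with $a=\pm e_p$ and $\beta=W|u|$. ∎

An approximate run has no intermediate markings. We now show that a bounded number of them can be recovered, at the price of lowering the level. Farkas' lemma provides rational intermediate points. To make them integral, we first round derivations in the manner of Chvátal–Gomory cuts.

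**Lemma 3.3.** *For every derivation $f$ along $u$ from $r$ modulo $\mu$, there is another one, $\hat f$, with the same slopes and with constants that differ by less than $\mu$, such that:*

- *$\mu$ divides $\hat f_{\rm in}(r)$ and $\hat f_{\rm out}(r+\Delta_u)$, and*
- *$\hat f_{\rm in}(x)\le\hat f_{\rm out}(x')$ implies $f_{\rm in}(x)\le f_{\rm out}(x')$ for all $x,x'\in\mathbb Q^P$.*

*Proof.* Shift $f$ by a number of $[0..\mu-1]$ so that $\mu$ divides $f_0(r)$. Then let $\hat f_i=f_i-(f_i(r_i)\bmod\mu)$. On the residue class of $r_i$ we have $\hat f_i=\mu\lfloor f_i/\mu\rfloor$. Rounding is monotone, so $\hat f$ is a derivation. The last item holds because $\hat f_{\rm in}=f_{\rm in}$ and $\hat f_{\rm out}\le f_{\rm out}$ after the shift. ∎

Let $\operatorname{cut}(k,m)=4(dmk)^{dm+1}$.

**Lemma 3.4.** *Let $u_1,\dots,u_m$ be nonempty words and let $K\ge\operatorname{cut}(k,m)$. If $x\overset{u_1\cdots u_m}{\Longrightarrow}_Kx'$, then there are markings with*
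$$x=x_0\overset{u_1}{\Rightarrow}_kx_1\ \cdots\ \overset{u_m}{\Rightarrow}_kx_m=x'.$$

*Proof.* Assume $m\ge2$. Let $\mu=K!$ and $D=(dmk)^{dm}$, so that $K\ge4dmkD$. Let $r_j=x+\Delta_{u_1\cdots u_j}$ for $j<m$, and let $r_m=x'$. We look for $x_j=r_j+\mu z_j$, where $z_0=z_m=0$ and $z_1,\dots,z_{m-1}$ are rational unknowns.

For each $j$ and each of the finitely many $k$-derivations $f$ along $u_j$ from $r_{j-1}$, round $f$ modulo $\mu$ and impose
$$\hat f_{\rm in}(r_{j-1}+\mu z_{j-1})\le\hat f_{\rm out}(r_j+\mu z_j).$$
After division by $\mu$, these constraints form an integer system with $d(m-1)$ unknowns, whose matrix has entries bounded by $k$.

Suppose the system is solvable. By Lemma 2.1(1), it has a solution with a common denominator $\delta\le D$. As $K\ge k+\delta$, the number $\delta\cdot k!$ divides $\mu$. So $x_j$ is integral and $x_j\equiv r_j\pmod{k!}$. It is nonnegative because $(-y(p),0,\dots,0)$ is a $k$-derivation along every nonempty word. By Lemma 3.3, the $x_j$ are as required.

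Suppose it is not solvable. Lemma 2.1(2) gives multipliers of sum at most $dmD$. Adding up the rounded derivations accordingly, we obtain one derivation $g^j$ along each $u_j$, possibly zero. The functions $g^j_{\rm out}$ and $g^{j+1}_{\rm in}$ have the same slope, and
$$\sum_{j=1}^m\bigl(g^j_{\rm in}(r_{j-1})-g^j_{\rm out}(r_j)\bigr)>0.$$
Shift $g^2,\dots,g^m$ in turn so that $g^{j+1}_{\rm in}=g^j_{\rm out}$. They now concatenate into a derivation $g$ along $u_1\cdots u_m$, and the sum telescopes to $g_{\rm in}(x)>g_{\rm out}(x')$.

The slopes of $g$ have norm at most $dmDk\le K$. Each rounded derivation has constants bounded by $2\mu$. So, before shifting, the largest absolute constants of $g^1,\dots,g^m$ sum to at most $2dmD\mu$. Every constant of $g$ is bounded by twice this sum, and hence by $K\mu$. Thus $g$ is a $K$-derivation, a contradiction. ∎

## 4. A characterization of unreachability

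This section proves that approximate runs of a sufficiently high level suffice to determine reachability, and that a far lower level suffices to respect a given invariant.

**Theorem 4.1.** *There is an absolute constant $s_*$ with the following property. Let $A$ and $B$ have height at most $s$, where $s\ge\max(d,W,s_*)$, and let $k=F_{d+5}(s)$. Then $A\not\to^*B$ iff no $x\in A$ and $x'\in B$ satisfy $x\Rightarrow_kx'$.*

**Theorem 4.2.** *Let $I$ be forward invariant, and let $I$ and its complement have height at most $s$, where $s\ge\max(W,2)$. Then $I$ is closed under $\Rightarrow_k$, for a level $k\ge s$ that is computable from $s$ and $d$ in elementary time and satisfies $\log k\le s^{2^{O(d^3)}}$.*

### 4.1. Frames and blocks

A vector $a\in\mathbb Z^P$ is *$s$-flat* on a word $u$ if $|a\Delta_v|\le s$ for every factor $v$ of $u$. An *$s$-frame* of $u$ is a matrix $\Phi$ whose rows are linearly independent and $s$-flat on $u$. It has between $0$ and $d$ rows.

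An *$s$-block* is either a single transition or a *loop*. A loop is a nonempty word $u$ equipped with an $s$-frame $\Phi$ such that $\Phi\Delta_u=0$.

**Lemma 4.3.** *A word with an $s$-frame $\Phi$ is a concatenation of at most $2(2s+1)^d$ many $s$-blocks, whose loops all have frame $\Phi$.*

*Proof.* The vector $\Phi\Delta_v$ takes at most $(2s+1)^d$ values on prefixes $v$. Advance to the last position with the current value, which gives a loop or the empty word. Then read one transition, and repeat. Each round disposes of one value. ∎

The *graph* of a loop $(u,\Phi)$ has an edge labelled $t$ from $\Phi\Delta_v$ to $\Phi\Delta_{vt}$ for every prefix $vt$ of $u$. It has at most $(2s+1)^d$ vertices. We call vertex $0$ the *root*. The word $u$ labels a closed path from the root that uses every edge, so the graph is strongly connected.

We also need a form of Rackoff's argument [Rac78, LS19], proved in the appendix.

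**Lemma 4.4.** *Consider a $T$-labelled graph with at most $N$ vertices, and a path labelled $u$ from a vertex $o$. Let $M\ge2NW$, $J\subseteq P$ and $x\in\mathbb N^J$. Suppose that, for each $p\in J$, some prefix $v_p$ of $u$ is firable on $p$ from $x$ and satisfies $x(p)+\Delta_{v_p}(p)\ge M^{d!}$. Then some path from $o$ has a label that is firable from $x$ on all of $J$ and leaves at least $M$ tokens in each place of $J$.*

### 4.2. Extending a frame

For $s,m\ge1$, let
$$N=(2s+1)^d,\qquad D=\bigl(d(m+2)Ns\bigr)^{d(m+2)},\qquad \beta=dDNs,\qquad M=(m+2)\beta,$$
and let $\operatorname{ext}(s,m)=2M^{d!}$. The next proposition says that a spurious approximate run always has one more flat direction.

**Proposition 4.5.** *Let $s\ge W$. Let $Z\subseteq\mathbb N^P\times\mathbb N^P$ be a cell of height at most $s$ that contains no pair $(y,y')$ with $y\to^*y'$. Suppose that*
$$x_0\overset{u_1}{\Rightarrow}_kx_1\ \cdots\ \overset{u_m}{\Rightarrow}_kx_m,$$
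*where $(x_0,x_m)\in Z$, each $u_j$ is an $s$-block, and $k\ge s'=\operatorname{ext}(s,m)$. Then some $u_j$ is a loop whose frame extends to an $s'$-frame with one more row.*

*Proof.* Assume the contrary, that is:

$(*)$ every vector that is $s'$-flat on a loop $u_j$ lies in the row space of its frame.

We construct a firing sequence whose endpoints form a pair of $Z$. For a loop $u_j$, let $C_j$ be the set of effects of the simple cycles of its graph. For a single transition, let $C_j=\emptyset$. The vectors of $C_j$ have norm at most $Ns$, and the frame of $u_j$ vanishes on them. Every factor of a loop splits into simple cycles and fewer than $N$ further transitions. Hence, for every block $u_j$ and every $a\in\mathbb Z^P$ with $\|a\|\le D$:
$$\text{if } ac\ge0\text{ for all }c\in C_j,\text{ then } a\Delta_v\ge-\beta\text{ for all factors }v\text{ of }u_j.\tag{1}$$

*Step 1: a direction of growth.* Let $Q(y,y')\ge b$ be the inequalities of $Z$. Consider this homogeneous system in vectors $h_0,\dots,h_m\ge0$ and scalars $\lambda_{j,c}\ge0$:
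$$Q(h_0,h_m)\ge0,\qquad h_j-h_{j-1}=\sum_{c\in C_j}\lambda_{j,c}\,c\quad\text{for } j\in[1..m].$$
Fix an integer solution with maximal support. We claim that
$$\text{all }\lambda_{j,c}\text{ are positive, and }h_j(p)=0\text{ implies }x_j(p)\le(m+1)\beta.\tag{2}$$

Let $\xi$ be a scalar unknown that vanishes in this solution, and hence in all solutions. By Farkas' lemma, $-\xi$ is a combination of the constraints. Let $a_1,\dots,a_m$ be the multipliers of the equations. Let $\gamma\ge0$ be those of the rows of $Q$, and write $\gamma Q=(a_0,-a_{m+1})$. Comparing coefficients gives
$$a_0\le a_1\le\dots\le a_{m+1},\qquad a_jc\ge0\ \text{ for all } c\in C_j.$$
It also gives $(a_{j+1}-a_j)(p)\ge1$ if $\xi$ is $h_j(p)$, and $a_jc\ge1$ if $\xi$ is $\lambda_{j,c}$.

By Carathéodory's theorem, we may assume that $\gamma$ has at most $2d$ nonzero entries. These conditions are then a system in at most $d(m+2)$ unknowns, with coefficients bounded by $Ns$. Its solutions are closed under multiplication by positive integers. By Lemma 2.1(1), we can take $a_1,\dots,a_m,\gamma$ integral and of norm at most $D$.

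Since $(x_0,x_m)\in Z$, we have
$$\sum_{j=0}^m(a_{j+1}-a_j)x_j+\sum_{j=1}^ma_j(x_j-x_{j-1})=a_{m+1}x_m-a_0x_0\le-\gamma b\le\beta.\tag{3}$$
The terms of the first sum are nonnegative. By (1) and Lemma 3.2(1), those of the second satisfy
$$a_j(x_j-x_{j-1})\ge\min(a_j\Delta_{u_j},\,k-\beta)\ge-\beta.$$
So each term of the second sum is at most $m\beta$. As $k-\beta>m\beta$, it follows that $a_j\Delta_{u_j}\le m\beta$.

Applying (1) to the words before and after a factor, we see that $a_j$ is $M$-flat on $u_j$. By $(*)$, it vanishes on $C_j$. Thus $\xi$ is not a $\lambda_{j,c}$. If $\xi$ is $h_j(p)$, then (3) gives $x_j(p)\le(m+1)\beta$. This proves (2).

In Steps 2 and 3, we fix a loop $u=u_j$, and write $x,x',h,h',C$ for $x_{j-1},x_j,h_{j-1},h_j,C_j$. A *tour* is the label of a closed path from the root. The effect of a tour is a sum of vectors of $C$.

*Step 2: $x'-x$ is an integer combination of $C$.* Let $V$ be the span of $C$, and let $a\in V^\perp$ be integral with $\|a\|\le D$. We have $a\Delta_u=0$. Applying (1) and Lemma 3.2(1) to $a$ and $-a$ gives $a(x'-x)=0$. By Lemma 2.1(3), such vectors span $V^\perp$, so $x'-x\in V$. Therefore $x'-x-\Delta_u\in V\cap k!\,\mathbb Z^P$. Since $k\ge D$, the claim follows from Lemma 2.1(3).

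*Step 3: pumping.* Call a place $p$ *rigid* if $c(p)=0$ for all $c\in C$, and *free* otherwise.

Let $p$ be rigid. By (1) for $\pm e_p$ and Lemma 3.2(2), $u$ is firable on $p$ from $x$. The effect on $p$ of a path from the root depends only on its last vertex, and $u$ uses every edge. Hence *every* tour is firable on $p$ from $x$.

Let $J$ be the set of free places with $h(p)=0$, and let $p\in J$. The vector $e_p$ does not vanish on $C$, so by $(*)$ it is not $s'$-flat on $u$. Thus there is a shortest prefix $v_p$ with $|\Delta_{v_p}(p)|\ge M^{d!}$. By Lemma 3.2(2), it is firable on $p$ from $x$. By (2), we have $x(p)<M$, so its effect on $p$ must be positive.

Lemma 4.4 now gives a path from the root that puts at least $M$ tokens in each place of $J$. Returning to the root consumes fewer than $NW\le\beta$ tokens per place, which leaves more than $(m+1)\beta$. By (2), we obtain a tour $\pi$ that is firable on $J$ from $x$ and has positive effect on every place of $J$.

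Let $J'$ be the set of free places with $h'(p)=0$. The same argument in $\mathcal N^{\mathsf T}$ gives a tour $\pi'$ that has negative effect on every place of $J'$, and whose reverse is firable on $J'$ from $x'$ in $\mathcal N^{\mathsf T}$.

*Step 4: the firing sequence.* This step is the classical iteration argument [Kos82, Lam92]. Multiply the solution of Step 1 by a large integer, common to all blocks. We can thereby ensure, for every loop, that:

- $y=h+\Delta_\pi$ and $y'=h'-\Delta_{\pi'}$ are at least $1$ on every free place;
- there are tours $\theta$ and $\theta'$ with effects $y'-y$ and $y'-y+x'-x$.

The first item follows from Step 3. For the second, all $\lambda_{j,c}$ are positive, while $\Delta_\pi$, $\Delta_{\pi'}$, $\Delta_u$ and $x'-x$ are fixed integer combinations of $C$. So both effects eventually equal $\Delta_u$ plus a sum of vectors of $C$. They are realized by inserting simple cycles into $u$, which visits every vertex.

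We claim that, for all large $n$, the tour $\pi^n\theta'\theta^{n-1}(\pi')^n$ leads from $x+nh$ to $x'+nh'$. It has the right effect, and it is firable on rigid places by Step 3. The vectors at the boundaries of its constituent tours are, successively,
$$x+(n-i)h+iy,\qquad x'+(n-i)y+iy',\qquad x'+(n-i)y'+ih',$$
where $i\in[0..n]$ in the first family and $i\in[1..n]$ in the others.

Let $p$ be free. If $p\in J$, then $\pi^n$ is firable on $p$ by Step 3. If $p\in J'$, the same holds for $(\pi')^n$. Every other constituent tour starts with at least $n$ tokens in $p$, which suffices for large $n$. This proves the claim.

If $u_j$ is a single transition, then $h_{j-1}=h_j$, and $x_{j-1}\xrightarrow{u_j}x_j$ by Lemma 3.2(3). Altogether, $x_0+nh_0\to^*x_m+nh_m$ for all large $n$. When $s!$ divides $n$, this pair belongs to $Z$, a contradiction. ∎

### 4.3. Proofs of the two theorems

If an approximate run leaves an invariant, then a single one of its blocks does. So the other blocks can be discarded, and $d+1$ rounds suffice.

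*Proof of Theorem 4.2.* For $i\in[0..d]$, define
$$s_0=s,\quad s_{i+1}=\operatorname{ext}(s_i,1),\quad m_i=2(2s_i+1)^d,\quad k_{d+1}=s_{d+1},\quad k_i=\operatorname{cut}(k_{i+1},m_i).$$
We prove by downward induction on $i\in[0..d+1]$:

> If $u$ has an $s_i$-frame with $i$ rows, $x\in I$ and $x\overset{u}{\Rightarrow}_{k_i}x'$, then $x'\in I$.

For $i=d+1$, no such frame exists. Let $i\le d$, and suppose $x'\notin I$. Then $u$ is nonempty. Split it by Lemma 4.3 and apply Lemma 3.4. Some $s_i$-block $v$ satisfies $y\overset{v}{\Rightarrow}_{k_{i+1}}y'$ with $y\in I$ and $y'\notin I$.

Let $Z$ be the product of a cell of $I$ containing $y$ and a cell of the complement containing $y'$. By invariance, Proposition 4.5 applies to $Z$ with $m=1$. So $v$ has an $s_{i+1}$-frame with $i+1$ rows. The induction hypothesis gives $y'\in I$, a contradiction.

Every word has a frame with no rows, so we can take $k=k_0$. For the bound, note that $\operatorname{ext}(n,1)\le n^{2^{O(d^2)}}$ for $n\ge2$. Hence all $s_i$ and $m_i$ are at most $s^{2^{O(d^3)}}$. Since $\log k_i\le O((dm_i)^2)\log k_{i+1}$, a bound of the same form holds for $\log k_0$. ∎

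Without an invariant, we must keep all blocks. We use a special case of the bounds on controlled sequences [FFSS11], proved in the appendix.

**Lemma 4.6.** *Let $\rho_0,\dots,\rho_{L-1}\in\mathbb N^e$ be strictly decreasing in lexicographic order, with $\|\rho_i\|\le F_3^i(n)$. Then $F_3^L(n)\le F_{e+3}(n)$. In particular, $L\le F_{e+3}(n)$.*

*Proof of Theorem 4.1.* Firing sequences are approximate runs, which gives one direction. For the other, choose $s_*\ge2$ such that, whenever $n\ge\max(d,s_*)$,
$$F_3(n)\ge\operatorname{cut}(n,n)\qquad\text{and}\qquad F_3(n)\ge n+2\bigl(2\operatorname{ext}(n,n)+1\bigr)^d.$$
This is possible because, for $d\le n$, both right-hand sides are bounded by a fixed elementary function of $n$. Let $\sigma_i=F_3^i(s)$ and $\Lambda=F_{d+4}(s)$. We have
$$\sigma_{2\Lambda}\le F_4(2\Lambda)\le F_{d+4}^3(s)\le k.$$

Suppose that $A\not\to^*B$, but $x\overset{w}{\Rightarrow}_kx'$ with $x\in A$ and $x'\in B$. Then $w$ is nonempty. Let $Z$ be a product of cells of $A$ and $B$ that contains $(x,x')$. For each $i\in[0..\Lambda]$, we construct a chain of approximate runs of level $\sigma_{2\Lambda-i}$ from $x$ to $x'$, along at most $\sigma_i$ many $\sigma_i$-blocks.

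For $i=0$, take $w$ as a loop whose frame has no rows. Given chain $i<\Lambda$, Proposition 4.5 extends the frame of one of its loops. Split this loop with respect to the new frame by Lemma 4.3. There are now at most $\sigma_{i+1}$ blocks, and all are $\sigma_{i+1}$-blocks. As $\sigma_{i+1}\le\sigma_{2\Lambda-i-1}$, Lemma 3.4 supplies the new intermediate markings at level $\sigma_{2\Lambda-i-1}$.

Let $\rho_i=(n_0,\dots,n_d)$, where $n_e$ counts the loops of chain $i$ whose frame has $e$ rows. Each round decreases some $n_e$ and otherwise changes only $n_{e+1}$. We obtain a lexicographically decreasing sequence of length $\Lambda+1$ with $\|\rho_i\|\le\sigma_i$. This contradicts Lemma 4.6. ∎

## 5. Constructing locally closed separators

It remains to turn derivations into formulas. We do so by a subset construction.

**Proposition 5.1.** *Given a set $A$ as a union of cells of height at most $k$, one can compute a locally closed formula $\varphi$ such that*
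$$A\ \subseteq\ \{x':\varphi(x')\}\ \subseteq\ \{x':x\Rightarrow_kx'\text{ for some }x\in A\},$$
*in time elementary in $k$ and the size of the input.*

*Proof.* Let $K=\operatorname{cut}(k,2)$ and $\mu=K!$. Consider a cell $Z$ of $A$ and a vector $r\in[0..\mu-1]^P$ that satisfies the congruences of $Z$. Let $Z_r=\{x\in Z:x\equiv r\pmod\mu\}$. For $w\in T^*$, define
$$S(Z,r,w)=\{g_{\rm out}: g\text{ is a }K\text{-derivation along }w\text{ from }r,\text{ and }g_{\rm in}\ge0\text{ on }Z_r\}.$$
Let $\varphi$ be the disjunction of all clauses $\bigl((r+\Delta_w)\bmod\mu,\ S(Z,r,w)\bigr)$.

There are only elementarily many distinct clauses. Those for the empty word are computed by integer programming, and they cover $A$. The clause for $wt$ is computed from the clause for $w$ by taking $\leadsto$-successors within the bounds of a $K$-derivation (see Proposition 6.1). In particular, $\varphi$ is locally closed.

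Let $x'$ satisfy the clause for $(Z,r,w)$. We find $x\in Z$ with $x\overset{w}{\Rightarrow}_kx'$ by the method of Lemma 3.4. Write the inequalities of $Z$, including $x\ge0$, in the form $q(x)\ge0$. Let $\hat q=q-(q(r)\bmod\mu)$. Then $\hat q\le q$, and $\hat q\ge0$ on $Z_r$. For the unknown $x=r+\mu z$, impose
$$\hat q(x)\ge0\qquad\text{and}\qquad\hat f_{\rm in}(x)\le\hat f_{\rm out}(x')$$
for all these $q$ and all $k$-derivations $f$ along $w$ from $r$, rounded modulo $\mu$. Division by $\mu$ gives an integer system in $z$, whose matrix has entries bounded by $k$. Let $D=(2dk)^{2d}$, so that $K=8dkD$.

If the system is solvable, then Lemma 2.1(1) yields an integral $x$ with $x\equiv r\pmod{k!}$. The moduli of $Z$ divide $k!$, so $x\in Z$. Further, $x\overset{w}{\Rightarrow}_kx'$ by Lemma 3.3.

Otherwise, Lemma 2.1(2) yields multipliers of sum at most $2dD$. They give a nonnegative combination $q^*$ of the $\hat q$, and a derivation $g$, such that $q^*$ and $g_{\rm in}$ have the same slope and
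$$q^*(r)-g_{\rm in}(r)+g_{\rm out}(x')<0.$$
Shift $g$ so that $g_{\rm in}=q^*$. Its slopes are bounded by $2dDk$ and its constants by $8dD\mu$, so it is a $K$-derivation. Hence $g_{\rm out}\in S(Z,r,w)$. But $g_{\rm out}(x')<0$, a contradiction. ∎

We can now state the main result.

**Theorem 5.2.** *For every Petri net, the following holds.*

1. *A Presburger formula is forward invariant iff it is equivalent to a locally closed formula. Given the net and a forward invariant formula, such an equivalent can be computed in elementary time.*
2. *Presburger sets $A$ and $B$ satisfy $A\not\to^*B$ iff there is a locally closed separator for $(A,B)$. With $s$ as in Theorem 4.1, the separator can be chosen of size elementary in $F_{d+5}(s)$.*

*Proof.* Both "if" directions follow from Proposition 2.3. For (1), write the invariant $I$ and its complement as unions of cells, and take $k$ from Theorem 4.2. Apply Proposition 5.1 to $I$. Both of its inclusions are then equalities. For (2), apply Proposition 5.1 to $A$ with the level of Theorem 4.1. ∎

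**Remark 5.3.** The complement of a separator $\varphi$ is forward invariant in $\mathcal N^{\mathsf T}$, so it has a locally closed definition $\bar\varphi$ there. The formula $\bar\varphi(x)\vee\varphi(x')$ is a bi-separator in the sense of [BE24], for the discrete semantics. Both of its invariance conditions follow from local checks.

**Remark 5.4.** Theorem 5.2(1) does not extend to arbitrary Presburger-definable systems. Identify $\mathbb Z^2$ with the Gaussian integers, and consider the step $z\mapsto(2+i)z$. The set $\mathbb Z^2\setminus\{0\}$ is invariant. Suppose it were a finite union of clauses, each mapped into a single clause. Start from a nonzero multiple $z$ of the modulus. Some clause contains $(2+i)^{a+bn}z$ for all $n\in\mathbb N$, where $b\ge1$. The argument of $2+i$ is an irrational multiple of $\pi$, so the origin lies in the convex hull of these points. It is also congruent to them, and hence satisfies the clause, a contradiction.

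## 6. Checking locally closed separators is in NC

The relation $\leadsto$ quantifies over infinitely many markings, but it can be tested at one of them. Given $\mu$, $r$ and $t$, let
$$\ell=\Delta_t^-+\bigl((r-\Delta_t^-)\bmod\mu\bigr).$$
This is the least marking with residue $r$ that enables $t$.

**Proposition 6.1.** *Let $f$ and $g$ have slopes $a$ and $a'$. Then $f\leadsto_t^rg$ iff $a\le a'$ and $f(\ell)\le g(\ell+\Delta_t)$.*

*Proof.* The markings with residue $r$ that enable $t$ are those of the form $x=\ell+\mu z$ with $z\in\mathbb N^P$. For them,
$$g(x+\Delta_t)-f(x)=g(\ell+\Delta_t)-f(\ell)+\mu(a'-a)z.$$
This is nonnegative for all $z$ iff both conditions hold. ∎

So slopes only increase along a derivation. The test corresponds to the one-variable linear program of [BE24, Section 6], with the variable fixed to $1$.

**Theorem 6.2.** *Given a Petri net and a disjunction $\varphi$ of clauses, with numbers in binary, testing whether $\varphi$ is locally closed is in NC. So is testing whether $\varphi$ is a locally closed separator for two given markings.*

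*Proof.* Integer sums, products, remainders and comparisons are computable in NC. Perform all tests of Proposition 6.1 and all comparisons of residues in parallel. Definition 2.2 combines the results by a constant number of polynomial-size conjunctions and disjunctions. Evaluating $\varphi$ at a marking is similar. ∎

For sets of markings, this bound covers local closure only. The conditions involving $A$ and $B$ must be checked separately.

## 7. Abstraction refinement with single inequalities

Fix markings $x_{\rm src}$ and $x_{\rm tgt}$. A *$k$-refutation* of a word $w$ is a $k$-derivation $f$ along $w$ from $x_{\rm src}$ such that $f_{\rm in}(x_{\rm src})\ge0$, and
$$f_{\rm out}(x_{\rm tgt})<0\qquad\text{or}\qquad x_{\rm src}+\Delta_w\not\equiv x_{\rm tgt}\pmod{k!}.$$
In the terminology of CEGAR, this is a sequence of interpolants, each made of one residue and one inequality. It shows that $w$ does not lead from $x_{\rm src}$ to $x_{\rm tgt}$, and it remains a refutation when $k$ increases.

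The words with a $k$-refutation over a given set $S$ of functions form a regular language. It is accepted by a nondeterministic automaton whose states are the pairs of a residue modulo $k!$ and a function of $S$.

**Lemma 7.1.** *If $k\ge\|x_{\rm src}\|$ and $x_{\rm src}\overset{w}{\Rightarrow}_kx_{\rm tgt}$ fails, then $w$ has a $\operatorname{cut}(k,2)$-refutation.*

*Proof.* If the congruence fails, take the zero derivation. Otherwise, some $k$-derivation satisfies $f_{\rm in}(x_{\rm src})>f_{\rm out}(x_{\rm tgt})$. Shift it so that $f_{\rm in}(x_{\rm src})=0$. Its constants are then at most $2k\cdot k!+dk^2$ in absolute value, which is within the bound. ∎

**Algorithm 1.** Start with $k=1$ and $S=\{0\}$, and repeat:

1. If every word has a $k$-refutation over $S$, return "unreachable".
2. Pick a shortest word $w$ that has none.
3. If $x_{\rm src}\xrightarrow{w}x_{\rm tgt}$, return $w$.
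4. While $w$ has no $k$-refutation at all, increment $k$.
5. Add the functions of some $k$-refutation of $w$ to $S$.

Line 1 is a universality test for a finite automaton. When it succeeds, the subset construction of Proposition 5.1, restricted to $S$ and with modulus $k!$, yields a locally closed separator.

**Theorem 7.2.** *Algorithm 1 terminates on every input and decides reachability. Its running time is elementary in the size of the input together with the length of a shortest firing sequence to the target, if there is one, or the size of a smallest Presburger separator otherwise.*

*Proof.* Both answers are sound. Every round increases $k$ or adds a new function to $S$. For a fixed $k$, the number of available functions and the cost of a round are elementary in $k$ and the input. So it suffices to bound $k$.

Suppose the target is reachable by a word of length $L$. This word is never refuted, so all words picked have length at most $L$. By Lemmas 3.2(3) and 7.1, those that reach line 4 have refutations at a level elementary in $L$ and the input.

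Suppose it is unreachable. A Presburger separator exists by Theorem 5.2. Apply Theorem 4.2 to a smallest one, and then Lemma 7.1. We obtain an elementary level at which every word has a refutation. Line 4 never goes beyond this level. ∎

Refutations also subsume every other finite-state argument on sequences of transitions.

**Corollary 7.3.** *A regular language $R\subseteq T^*$ contains no firing sequence from $x_{\rm src}$ to $x_{\rm tgt}$ iff, for some $k$, every word of $R$ has a $k$-refutation.*

*Proof.* One direction is soundness. For the other, form the product of $\mathcal N$ with an automaton for $R$, with a new place for each state and a transition for each edge. By Theorem 4.1, there is a level $k\ge\|x_{\rm src}\|$ with no approximate run from $x_{\rm src}$ in an initial state to $x_{\rm tgt}$ in a final state.

Let $w\in R$, and fix an accepting path $q_0,\dots,q_n$. Along the corresponding word of the product, either the congruence fails on $P$, or some $k$-derivation $f$ is violated. In the second case, substitute $e_{q_i}$ for the new places in each $f_i$. This gives a violated $(k+1)$-derivation along $w$ in $\mathcal N$. In both cases, Lemma 7.1 gives a $\operatorname{cut}(k+1,2)$-refutation. ∎

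Take the net that increments and decrements each place, with $x_{\rm src}=x_{\rm tgt}=0$. The corollary then gives a family of *basic separators* for the multidimensional Dyck language, as sought in [CZ20]. Such a family can also be extracted from the construction of [KM24]. Ours has one member for each $k$, described without reference to a decomposition.

## 8. Conclusion

Local closure does not depend on the continuous semantics. Once residues are available, it captures every Presburger invariant of a discrete Petri net at elementary cost, and it witnesses every instance of unreachability. The refinement approach that Blondin and Esparza proposed to explore for continuous nets therefore has a complete counterpart for the exact reachability problem.

Our bounds are far from practical, and we have not evaluated Algorithm 1. The exact cost of the normal form remains open. It would also be interesting to know whether the normal form holds with nested zero tests, or for branching systems, where derivations would be indexed by trees.

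## Appendix A. Deferred proofs

*Proof of Lemma 2.1.* Every minor of $Q$ has absolute value at most $n!\,h^n\le D$.

(1) A minimal face of the polyhedron is defined by linearly independent equations taken from $Qz=b$. Choose a maximal nonsingular submatrix of these, set the remaining unknowns to zero, and apply Cramer's rule.

(2) By Farkas' lemma, some extreme ray $y$ of $\{y\ge0:yQ=0\}$ satisfies $yb>0$. Its support is a minimal dependent set of rows, and so has size at most $n+1$. By Cramer's rule, its entries can be taken to be absolute values of minors.

(3) Choose a basis of $V$ among the rows, and a maximal nonsingular submatrix of this basis, with determinant $\pm\delta$. Cramer's rule gives a basis of $V^\perp$ whose entries are minors up to sign. It also expresses $\delta v$ as an integer combination of rows, for every integer vector $v\in V$. Finally, $\delta$ divides $D!$. ∎

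*Proof of Lemma 4.4.* Let $H_1=M$ and $H_{i+1}=H_i+NWH_i^i$. Since $M\ge2NW$, we have $H_{i+1}\le H_i^{i+1}$, and so $H_i\le M^{i!}$. We argue by induction on $i=|J|$, with threshold $H_i$ in place of $M^{d!}$. We also show that the resulting label $\pi$ satisfies $W|\pi|\le H_{i+1}-M$.

For $i=0$, take the empty path. For $i\ge1$, let $v$ be the shortest prefix of $u$ such that $x(p)+\Delta_v(p)\ge H_i$ for some $p\in J$. It is a prefix of every $v_{p'}$, so it is firable on $J$. Before its end, all places of $J$ hold fewer than $H_i$ tokens. Remove the parts between repetitions of a vertex together with a marking of $J$. This leaves a path labelled $v'$, of length at most $NH_i^i$. It is firable on $J$, and has the same endpoint and the same effect on $J$ as $v$.

The rest of $u$ satisfies the hypothesis for $J\setminus\{p\}$ from $x+\Delta_v$. By induction, we obtain a continuation $\pi'$ with $W|\pi'|\le H_i-M$. It consumes at most $H_i-M$ tokens from $p$, so it is firable on $p$ and leaves at least $M$ tokens there. Thus $\pi=v'\pi'$ is as required. ∎

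*Proof of Lemma 4.6.* We use induction on $e$. If $e=0$, then $L\le1$. Otherwise, the first component starts at most at $n$ and never increases. So the sequence splits into at most $n+1$ stretches on which this component is constant. If a stretch starts at index $i$ and has length $L'$, then the induction hypothesis gives $F_3^{i+L'}(n)\le F_{e+2}(F_3^i(n))$. Composing these bounds, we obtain $F_3^L(n)\le F_{e+2}^{n+1}(n)=F_{e+3}(n)$. ∎
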